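# Generalized $D_k$ Constraints for Asymmetric Multi-Depot Routing: Facets of the Uncapacitated Polytope and Polynomial Separation over the Subtour Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uit het Broek, Schrotenboer, Jargalsaikhan, Roodbergen and Coelho proved the validity of three classes of $D_k$ constraints for asymmetric multi-depot routing, and separated them by implicit enumeration. We embed these classes in a larger family, the gate constraints. For the problem without capacities or tour size limits, every depot-fixing gate constraint with $k\ge2$ customers and a nontrivial split of the depots defines a facet, except for one gate pattern with $k=3$. In particular, all such $D_k$ depot constraints define facets. On a family of instances with $n$ customers and 0/1 costs, one gate constraint raises the bound given by all $D_k$ subtour and depot constraints and a depot-indexed flow model from $O(1/n)$ to the optimal value 1. A polynomial-size linear program implies all subtour and depot-fixing gate constraints. For points that satisfy the degree and subtour elimination constraints, we separate the gate constraints exactly in polynomial time, and the $D_k$ constraints in strongly polynomial time.

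**Keywords.** Multi-depot routing, asymmetric, valid inequalities, facets, separation.

## 1 Introduction

We consider routing on a directed graph whose node set $V'$ consists of a set $D$ of $r$ depots and a set $V$ of $n$ customers. The arc set $A$ contains all ordered pairs of distinct nodes that are not both depots. Every customer must lie on exactly one tour, and every tour must return to the depot that it left. Constraints that enforce the latter requirement are called depot-fixing constraints.

Bektaş et al. [5] introduced multi-cut constraints for this purpose and later compared compact formulations [6]. Gouveia et al. [9] treat the case of split deliveries. Our starting point is the work of Uit het Broek et al. [14], who adapted the $D_k$ inequalities of Grötschel and Padberg [11] for the Asymmetric Traveling Salesman Problem (ATSP). Their Theorem 2 states that the resulting $D_k$ depot constraints are valid and enforce depot fixing. Their Theorems 1 and 4 do the same for subtours and tour sizes. We strengthen these results in four ways.

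First, we introduce *gate constraints*, which are given by a sequence of customers, some of which are marked as gates (Theorem 1). The $D_k$ constraints arise when all customers but the first are gates. For the problem without capacities or tour size limits, we determine exactly which depot-fixing gate constraints with $k\ge2$ and a nontrivial split of the depots define facets (Theorem 2).

Second, we show that one gate constraint can improve on the $D_k$ constraints, the multi-cut constraints and depot-indexed flows by a factor linear in $n$. The facet that we use is not implied even when comb and CAT inequalities are added as well (Theorem 3).

Third, we give a polynomial-size formulation whose linear relaxation implies all subtour and depot-fixing gate constraints (Theorem 4). The closest earlier result is due to Gouveia and Pires [10], whose compact ATSP model implies another class of lifted cycle inequalities.

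Fourth, we give exact polynomial-time separation algorithms for points that satisfy the degree and subtour elimination constraints (Theorems 5 and 6). The exact procedures for $D_k$ constraints in Fischetti and Toth [8] and in [14] are enumerative. We know of no earlier polynomial bound for unrestricted $k$, even for the ATSP. By contrast, comb separation was recently shown to be NP-hard [7].

Section 2 states the model. Section 3 presents the new constraints and their polyhedral properties, Section 4 gives the separation algorithms, and Section 5 concludes.

## 2 Problem formulation

For a node set $S$, let $\delta^+(S)$, $\delta^-(S)$ and $\gamma(S)$ be the sets of arcs leaving $S$, entering $S$, and lying inside $S$. We write $x(T)$ for the sum of $x$ over an arc set $T$, and $x(S_1,S_2)$ for its sum over the arcs from $S_1$ to $S_2$.

### 2.1 Basic formulation

Fix $m\ge1$. A *tour* is a directed cycle containing exactly one depot. A *solution* is a set of tours that visits each customer once and has at most $m$ tours at each depot. Depots may remain unused. Let $P$ be the convex hull of the incidence vectors of solutions. Every $x\in P$ satisfies

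$$x(\delta^+(u))=x(\delta^-(u))=1\qquad (u\in V),\tag{1}$$

$$x(\delta^+(d))=x(\delta^-(d))\le m\qquad(d\in D),\tag{2}$$

$$x(\delta^-(S))\ge1\qquad(\emptyset\ne S\subseteq V).\tag{3}$$

The case $m=1$ is the A-MDTSP of [14]. Inequalities valid for $P$ remain valid when capacities or depot opening decisions are added, or when the number of customers per tour is confined to $[\ell^{\min},\ell^{\max}]$.

### 2.2 Depot-indexed formulation

Depot fixing can be imposed by splitting $x$ according to depots, see e.g. [6]. For comparison we use a version with connectivity constraints for each depot:

$$x=\sum_{d\in D}x^d,\qquad x^d(\delta^-(S))\ge x^d(\delta^-(u))\quad(d\in D,\ u\in S\subseteq V),\tag{4}$$

where $x^d\ge0$ is a circulation that uses no depot other than $d$. Given (1), this system implies (3). It also implies the constraints of multi-cut type [5],

$$x(O,U)+x(\gamma(U))+x(U,D\setminus O)\le|U|\qquad(O\subseteq D,\ U\subseteq V),$$

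as one sees by summing $x^d(U,d)\le x^d(\delta^-(U))$ over $d\in D\setminus O$. These in turn dominate the classical path elimination constraints used in [14].

## 3 Model constraints and valid inequalities

We treat the constraints that generalize $D_k^+$. Reversing all arcs gives the corresponding results for $D_k^-$.

### 3.1 Gate constraints

Let $i_1,\dots,i_k$ be distinct customers. Put $v=i_1$, $N_h=\{i_1,\dots,i_h\}$ and $N=N_k$. Choose $G\subseteq\{2,\dots,k\}$, with $k\in G$ if $k\ge2$. The customers in $\Gamma=\{i_g:g\in G\}$ are the *gates*. Let

$$C=\{(a,b)\in A:\ a\notin N_g\text{ and }b\in N_{g-1}\text{ for some }g\in G\}$$

be the set of arcs that jump over a gate towards $v$.

A *$v$-path* is a simple path from a depot to $v$ that contains no other depot. It is *admissible* for a customer $j$ if it avoids $j$, and admissible for a depot $j$ if it starts at $j$. In any solution, the part of the tour of $v$ that leads up to $v$ is admissible for the successor of $v$.

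**Lemma 1.** *A $v$-path with no arc in $C$ contains all gates. Its nodes before $i_k$ lie outside $N$, and its nodes after $i_k$ lie in $N$. If $G=\{2,\dots,k\}$, the path ends with $i_k,i_{k-1},\dots,i_1$.*

*Proof.* The case $k=1$ is trivial. Let $g\in G$. The path starts outside $N_{g-1}$ and ends inside it. Every arc that enters $N_{g-1}$ and is not in $C$ has tail $i_g$. Hence the path enters $N_{g-1}$ exactly once, from $i_g$, and then stays there. The nodes after $i_g$ are therefore exactly the nodes of the path in $N_{g-1}$. All three claims follow. □

**Theorem 1.** *For every $O\subseteq D$, the gate constraints*

$$x(v,\Gamma)\le x(C),\tag{5}$$

$$x(v,\Gamma\cup O)\le x(C)+x((V\setminus N)\cup O,\ i_k)\tag{6}$$

*are valid for $P$. If tour sizes are confined to $[\ell^{\min},\ell^{\max}]$, and $k<\ell^{\min}$ or $|G|\ge\ell^{\max}$, then the following constraint is also valid:*

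$$x(v,\Gamma\cup D)\le x(C)+x(V\setminus N,\ i_k).\tag{7}$$

*Proof.* A solution uses exactly one arc out of $v$. For (5) and (6) it therefore suffices to prove the following property.

(∗) *If $(v,j)$ occurs on the left-hand side, then every $v$-path admissible for $j$ contains an arc of the right-hand side.*

If $j$ is a gate, the path avoids $j$, so it meets $C$ by Lemma 1. Now let $j\in O$, and suppose that the path avoids $C$. By Lemma 1, the predecessor of $i_k$ lies outside $N$. It is thus either a customer in $V\setminus N$ or the depot $j$. This proves (∗).

If a solution violates (7), its right-hand side is zero. By Lemma 1, the tour of $v$ goes from its depot directly to $i_k$, and then visits all gates and reaches $v$ without leaving $N$. The successor of $v$ is not a gate, so it is the depot. The tour thus has between $|G|+1$ and $k$ customers, which is infeasible. □

By the in-degree equations of $N$, constraint (6) is equivalent to

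$$x(i_1,O)+x(D\setminus O,i_k)+x(i_1,\Gamma)+x(\gamma(N)\setminus C)\le k.\tag{8}$$

For $G=\{2,\dots,k\}$, the set $\gamma(N)\setminus C$ consists of the arcs $(i_h,i_{h-1})$ and the arcs $(i_a,i_b)$ with $a<b$. Then (8) is exactly the $D_k^+$ depot constraint of [14, Theorem 2]. In the same way, (5) and (7) become the constraints of Theorems 1 and 4 there.

Constraint (5) does not distinguish between depots and is a lifting of a cycle inequality. Such liftings were studied in general by Balas and Fischetti [3], and we claim no novelty for the validity of (5).

### 3.2 Facets

**Theorem 2.** *Let $m\ge1$, $2\le k\le n$ and $\emptyset\ne O\subsetneq D$. Constraint (6) defines a facet of $P$ if and only if $(k,G)\neq(3,\{3\})$. In particular, the $D_k^+$ and $D_k^-$ depot constraints define facets for all such $k$ and $O$.*

For the proof, rename $i_h$ as $h$, put $W=V\setminus N$, and fix depots $o\in O$ and $e\in D\setminus O$. We call the arcs on the left of (6) *rewarded*, and those on the right *penalized*. The penalized arcs are:

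- the arcs $(a,b)$ inside $N$ with $b<g<a$ for some $g\in G$;
- all arcs entering $N$, except those from $D\setminus O$ to $k$.

The slack $s(x)$ of (6) is the weight of the penalized arcs minus that of the rewarded arcs. A solution is *tight* if $s=0$, and $F$ denotes the face $\{x\in P:s(x)=0\}$.

We write $[a,b]$ for the string $a,a-1,\dots,b$, which is empty if $a<b$. For $1\le j<k$, let $\pi_j=[j,1][k,j+1]$. The tour from depot $d$ through a string $X$ is written $(d;X)$, and is omitted if $X$ is empty. The symbol $\omega$ stands for an arbitrary ordering of $W$. Every solution constructed below has at most one tour per depot.

We first treat the smallest setting.

**Lemma 2.** *Let $V=N$, $D=\{o,e\}$, $m=1$, $k\ge2$ and $(k,G)\ne(3,\{3\})$. Suppose that $\mu x=\mu_0$ for all tight solutions, and that $\mu$ vanishes on $(e,k)$, $(1,o)$, $(1,k)$, all arcs $(a,e)$ and all arcs $(b+1,b)$. Then $\mu=0$ and $\mu_0=0$.*

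*Proof.* In the following table, $g$ ranges over $G$. Each solution is tight, and each conclusion follows from the hypothesis and the earlier rows.

| Row | Solution | Range | Conclusion |
|---|---|---|---|
| 1 | $(e;[k,1])$ | | $\mu_0=0$ |
| 2 | $(o;[j,1]),\ (e;[k,j+1])$ | $1\le j\le k$ | $\mu_{oj}=0$ |
| 3 | $(o;\pi_j)$ | $1\le j<k$ | $\mu_{j+1,o}=0$ |
| 4 | $(e;\pi_j)$ | $1\le j<k$ | $\mu_{ej}=0$ |
| 5 | $(o;1\,[g,2]),\ (e;[k,g+1])$ | | $\mu_{1g}=0$ |
| 6 | $(o;[a-1,1][g,a][b,g+1]),\ (e;[k,b+1])$ | $2\le a\le g<b$ | $\mu_{ab}=0$ |
| 7 | $(e;[k,a][b,1][g,b+1][a-1,g+1])$ | $b<g<a$ | $\mu_{ab}=0$ |

If $a-1>g$, row 7 also uses the arc $(b+1,a-1)$, which is covered by row 6.

The remaining arcs belong to consecutive elements $f<g$ of $G\cup\{1\}$ for which $K=\{f+1,\dots,g-1\}$ is nonempty. They fall into three groups.

*Arcs inside $K$, from $g$ to $K$, and from $K$ to $f$.* Split any ordering of $K$ into a prefix $Y$ and a suffix $X$, either possibly empty. The solution $(o;X[f,1]),\ (e;[k,g]Y)$ is tight. Hence deleting any one arc from the path $g\,YXf$ leaves $\mu$-weight zero. This path has at least two arcs, so all its arcs have weight zero.

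*The arc $(g,f)$.* There are three cases.

- If $f\ge2$, use the tight solution $(o;[f-1,1]),\ (e;[k,g]\,f\,[g-1,f+1])$. Row 6 covers $(f,g-1)$, so $\mu_{gf}=0$.
- If $f=1$ and $g<k$, use $(o;[g-1,2][k,g]\,1)$. Row 6 covers $(2,k)$, so $\mu_{g1}=0$.
- If $f=1$ and $g=k$, then $G=\{k\}$, so $k\ge4$. The tight solution $(e;[k,3]\,1\,2)$ gives $\mu_{12}=0$. Then $(e;k\,1\,2\,[k-1,3])$ gives $\mu_{k1}=0$.

*The arcs $(1,a)$ and $(a,g)$ with $a\in K$.* We now know that $\mu_{a+1,a-1}=0$. The tight solution $(e;[k,a+1][a-1,1]\,a)$ gives $\mu_{1a}=0$. The tight solution $(o;a\,[g,a+1][a-1,1]),\ (e;[k,g+1])$ gives $\mu_{ag}=0$. □

*Proof of Theorem 2.* Suppose first that $(k,G)\ne(3,\{3\})$. Let $L$ be the affine space defined by the equations in (1) and (2), and let $\mu x=\mu_0$ hold on $F$. By adding multiples of these equations, in the following order, we can *normalize* $\mu$ so that:

- $\mu_{ae}=0$ for $a\in N$, using the out-degree equations of $N$;
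- $\mu_{1d}=0$ for $d\in D$, using the equations of the depots other than $e$;
- $\mu_{wo}=0$ for $w\in W$, using the out-degree equations of $W$;
- $\mu_{b+1,b}=\mu_{ek}=\mu_{ow}=0$ for $1\le b<k$ and $w\in W$, using the in-degree equations.

We claim that a normalized equation with $\mu_{1k}=0$ is zero. It follows that the normalized equations form a space of dimension at most one, so $\dim F\ge\dim L-1$. The solution $(o;[k,2]),\ (e;1\,\omega)$ has slack 2, so $F\ne P$. Hence $F$ is a facet, and $L$ is the affine hull of $P$. We prove the claim in three steps.

*Step 1: arcs inside $N$.* If $W=\emptyset$, Lemma 2 shows that $\mu_0=0$ and that $\mu$ vanishes on all arcs inside $N\cup\{o,e\}$. In that case we continue with Step 3.

Otherwise, let $w$ and $w'$ be the first and last customers of $\omega$. Take a tight solution on $N\cup\{o,e\}$ with at most one tour per depot. Replace its tour $(o;X)$ by $(o;\omega X)$, even if $X$ is empty. The result is tight. Its $\mu$-weight is the weight $\mu(\omega)$ of the path $\omega$, plus the weight of the original solution with each $\mu_{ob}$ replaced by $\mu_{w'b}$.

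Lemma 2 applies to these modified coefficients, for every $\omega$. Thus $\mu(\omega)=\mu_0$, and $\mu$ vanishes inside $N\cup\{e\}$, from $N$ to $o$, and from $W$ to $N$.

*Step 2: the other arcs inside $V\cup\{o,e\}$.* The tight solution $(e;\omega\pi_1)$ gives $\mu_{ew}=0$. If $\omega=\omega_1\omega_2$ with both parts nonempty, then $(e;\omega_1\pi_1),\ (o;\omega_2)$ shows that the arc joining the parts has weight zero. So $\mu$ vanishes inside $W$, and $\mu_0=0$. For $1\le j<k$ we obtain:

| Tight solution | Equation |
|---|---|
| $(o;\pi_j\omega)$ | $\mu_{oj}+\mu_{j+1,w}=0$ |
| $(e;\pi_j\omega)$ | $\mu_{j+1,w}+\mu_{w'e}=0$ |
| $(o;[j,1]),\ (e;[k,j+1]\omega)$ | $\mu_{oj}+\mu_{j+1,w}+\mu_{w'e}=0$ |

All three coefficients therefore vanish. Finally, $(e;[k,1]\omega)$ gives $\mu_{1w}=0$, and $(o;[k,1]),\ (e;\omega)$ gives $\mu_{ok}=0$.

*Step 3: the other depots.* Recall that $\mu_{1d}=0$ for every depot $d$.

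Let $d\in O\setminus\{o\}$. The tight solutions $(d;[b,1]),\ (e;[k,b+1]\omega)$ for $b\in N$, together with $(d;\omega[k,1])$, show that $\mu$ vanishes on $\delta^+(d)$. Then $(d;\omega\pi_j)$ and $(d;\pi_1\omega)$ show that it vanishes on $\delta^-(d)$.

Let $d\in D\setminus(O\cup\{e\})$. The tight solutions $(d;[k,a]),\ (o;\omega[a-1,1])$ give $\mu_{dk}+\mu_{ad}=0$ for $a\in N$. The case $a=1$ gives $\mu_{dk}=0$. Together with $(d;[k,1]\omega)$, this shows that $\mu$ vanishes on $\delta^-(d)$. Then $(d;\pi_j\omega)$ and $(d;\omega\pi_1)$ show that it vanishes on $\delta^+(d)$. The claim is proved.

*The exceptional case.* Let $k=3$ and $G=\{3\}$. We show that $\psi(x)=x_{31}-x_{12}-x_{23}$ vanishes on $F$. A tight solution uses at most one penalized arc, so it enters $N$ once or twice.

If it enters once, then $\psi=0$ unless the visiting order is $1,2,3$. That order is not tight. If it enters twice, then 3 is entered from $D\setminus O$ and a rewarded arc is used. This arc must lead from 1 to $O$. The two strings in $N$ are then $(3,2)$ and $(1)$, or $(3)$ and $(2,1)$, and again $\psi=0$.

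If $F$ were a facet, $\psi$ would be a constant multiple of $s$ on $P$. However, the solution $(e;3\,1),\ (o;\omega\,2)$ has $s=1$ and $\psi=1$, while $(o;\omega\,1\,2\,3)$ has $s=1$ and $\psi=-2$. □

### 3.3 Comparison with known inequalities

We compare (6) with three relaxations of $P$.

- $R_1$ is the set of $x\ge0$ that satisfy (1)–(4) and all $D_k^+$ and $D_k^-$ subtour and depot constraints.
- $R_2$ is the convex hull of the 0/1 points that satisfy (1)–(3) and in which no customer is adjacent to two different depots. It satisfies every inequality that is valid without depot fixing. It also satisfies those derived from pairwise incompatibility of arcs, such as the CAT inequalities of [14].
- $R_3$ is defined by all valid inequalities for $P$ that give opposite arcs equal coefficients. Valid comb inequalities can be written in this form by (1) and (2).

**Theorem 3.** *Let $p\ge3$, $n=4p+4$, $r\ge2$ and $m\ge1$. There are a facet-defining constraint (6) and costs $c\in\{0,1\}^A$ such that:*

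*(i) $\min_{P}cx=1$ and $\min_{R_1}cx\le1/p$, while this constraint and (1) imply $cx\ge1$;*

*(ii) some point of $R_1\cap R_2\cap R_3$ violates this constraint.*

*Proof.* We use the notation of Section 3.2, with $k=4p+1$ and $O=\{o\}$, so that $|W|=3$. Put $g_h=4h+1$ for $0\le h\le p$, and let $G=\{g_1,\dots,g_p\}$. For $0\le h<p$, let $K_h$ consist of the three customers between $g_h$ and $g_{h+1}$. By Theorem 2, the constraint defines a facet $F$.

(i) Give cost 1 to the penalized arcs and to the unrewarded arcs leaving customer 1. All other arcs have cost 0. Under (1) we have $cx=1+s(x)$. So the constraint implies $cx\ge1$, and tight solutions attain this value.

Put $\varepsilon=1/p$. On $W\cup\{o\}$, let $x^*$ be the average of the six tours $(o;\omega)$. Its other nonzero entries are

$$x^*_{e1}=\varepsilon,\qquad x^*_{e,g_p}=1-\varepsilon,\qquad x^*_{1,g_h}=\varepsilon\quad(1\le h\le p),$$

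and, for $0\le h<p$ and distinct $a,b\in K_h$,

$$x^*_{g_{h+1},a}=x^*_{ab}=\frac13,\qquad x^*_{a,g_h}=\frac{1-\varepsilon}3,\qquad x^*_{ae}=\frac\varepsilon3.$$

Then (1) and (2) hold, and $cx^*=x^*_{e1}=1/p$. It remains to verify the other constraints of $R_1$.

For (4), let $x^o$ and $x^e$ be the parts of $x^*$ on $W\cup\{o\}$ and $N\cup\{e\}$. The first is an average of tours. For the second, order each $K_h$ uniformly at random and choose an arborescence as follows.

- With probability $1-\varepsilon$, take the path $e,g_p,K_{p-1},g_{p-1},\dots,K_0,1$.
- With probability $\varepsilon$, take $(e,1)$, the arcs $(1,g_h)$ for $1\le h\le p$, and all paths $g_{h+1},K_h$.

In both cases every customer of $N$ is reached from $e$. Each arc is used with probability at most its $x^e$-value. Hence $x^e(\delta^-(S))\ge1$ whenever $S\subseteq V$ meets $N$, which proves (4).

Now consider a $D_q^+$ subtour or depot constraint on a sequence $u_1,\dots,u_q$. All arcs between customers have value at most $1/3$. If $q\ge3$, the set $C$ of this constraint satisfies

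$$x^*(C)\ge(1-x^*_{u_2u_1})+(1-x^*_{u_1u_2}-x^*_{u_3u_2})\ge1,$$

so the constraint holds.

If $q\le2$, the subtour constraint follows from (1) and (3). For the depot constraint we use form (8). If the sequence lies within $N$ or within $W$, at most one of the two depot terms is positive, and the other terms sum to at most $q-1$. Otherwise $q=2$ and only the depot terms can be positive. In both cases (8) holds. The same arguments apply to the reversed constraints, so $x^*\in R_1$.

(ii) Each $R_t$ has a finite description by inequalities valid for $P$. For $R_3$, we take one with equal coefficients on opposite arcs, obtained from the image of $P$ under $x\mapsto(x_{ab}+x_{ba})$. We show that none of these inequalities defines $F$.

An inequality defining $F$ is equivalent on $L$ to $s\ge0$. For $R_1$ this is ruled out by $x^*$. For $R_2$ it is ruled out by the point formed by the two paths $e,[k,1],o$ and $o,\omega,e$, which has $s=-1$. For $R_3$, the face would be closed under reversal. However, $(e;[k,1]\omega)$ is tight and its reverse has slack 1.

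Let $y$ lie in the relative interior of $F$. Any of these inequalities that is tight at $y$ is tight on $F$. Since it does not define $F$, it is tight on $P$, and hence on $L$. Thus all points of $L$ near $y$ lie in $R_1\cap R_2\cap R_3$, and some of them have $s<0$. □

### 3.4 A compact formulation

We refine the multi-commodity flow formulation of Wong [15] by splitting the flow to each customer according to that customer's successor. This follows the idea of disjunctive programming [2].

For each arc $(v,j)$ with $v\in V$, let $y^{vj}\ge0$ be a flow of value $x_{vj}$ from the depots to $v$ that uses no arc entering a depot. If $j$ is a customer, the flow must avoid $j$. If $j$ is a depot, it must avoid all other depots. We link the flows by

$$\sum_{j\ne v}y^{vj}_a\le x_a\qquad(v\in V,\ a\in A).\tag{9}$$

Let $Q$ be the set of $x\ge0$ that satisfy (1) and (2) and admit such flows. This description has $O(n(n+r)|A|)$ variables and constraints.

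**Theorem 4.** *We have $P\subseteq Q$, and every $x\in Q$ satisfies (3) and all constraints (5) and (6). The integer points of $Q$ are exactly the solutions.*

*Proof.* Given a solution and a customer $v$ with successor $j$, let $y^{vj}$ be the part of its tour that leads up to $v$. Set all other flows to zero. This shows that $P\subseteq Q$.

Now let $x\in Q$ and fix $v$. Decompose each $y^{vj}$ into cycles and $v$-paths admissible for $j$, where the paths have total weight $x_{vj}$. By (∗), if $(v,j)$ occurs on the left of (5) or (6), then $y^{vj}$ puts weight at least $x_{vj}$ on the arcs of the right-hand side. Summing over $j$ and using (9) proves the constraint. Every $v$-path enters every set $S\subseteq V$ containing $v$, which proves (3).

An integer point of $Q$ therefore consists of paths between depots. A path $d,i_k,\dots,i_1,d'$ with $d\ne d'$ would violate (6) for $G=\{2,\dots,k\}$ and $O=\{d'\}$. □

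## 4 Separation algorithms

Throughout this section, $x^*\ge0$ is a rational point that satisfies (1) and (3). Constraints (3) can be separated beforehand by minimum cut computations. Let $M\ge n$ be the number of arcs with $x^*_a>0$.

The left-hand sides of (5)–(7) are at most 1. Every violated gate constraint therefore satisfies

$$x^*(C)<1.\tag{10}$$

### 4.1 $D_k$ constraints

**Theorem 5.** *Let $x^*\ge0$ satisfy (1) and (3). Over all $k$, at most $n^2M$ sequences give a violated $D_k^+$ subtour, depot or tour size constraint. They can all be listed, each with a best choice of $O$, using $n$ maximum flow computations and $O(nM^2)$ further arithmetic operations.*

*Proof.* Fix $v$, merge the depots into one source, and use $x^*$ as arc capacities. By (3), there is a flow of value 1 to $v$. Decompose it in $O(nM)$ operations into cycles and at most $M$ $v$-paths, whose weights sum to 1.

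Consider a sequence with $i_1=v$ that satisfies (10) for $G=\{2,\dots,k\}$. If every path of the decomposition met $C$, we would have $x^*(C)\ge1$. So one of the paths avoids $C$, and by Lemma 1 it ends with $i_k,\dots,i_1$. The sequence is thus one of at most $nM$ reversed suffixes of these paths.

To evaluate the candidates, traverse each path backwards from $v$. Appending $i_{k+1}$ increases $x^*(v,\Gamma)$ by $x^*_{v,i_{k+1}}$, and increases $x^*(C)$ by $x^*(V'\setminus N_{k+1},i_k)$. As in [14], the best $O$ is found depot by depot:

$$\max_{O\subseteq D}\big(x^*(v,O)-x^*(O,i_k)\big)=x^*(v,D)-\sum_{d\in D}\min\{x^*_{vd},x^*_{d,i_k}\}.\tag{11}$$

Each step only scans the positive arcs entering the current customer. One path therefore takes $O(M)$ operations, and there are at most $nM$ paths in total. □

The proof bounds the number of all sequences satisfying (10). Hence a depth-first search that extends only such sequences also runs in polynomial time. A similar counting observation for tournament constraints is reported by Ascheuer et al. [1].

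Theorem 5 also applies to the classical $D_k$ inequalities over the subtour relaxation of the ATSP. Each of them omits some node, so it suffices to let every node in turn act as the only depot.

### 4.2 General gate constraints

For general $G$, a path avoiding $C$ no longer determines the sequence. We instead use dynamic programming over small cuts, a technique that Zenklusen [16] used for the path TSP.

We need the following result. In a connected undirected graph with positive edge weights, the cuts of weight at most twice the minimum are polynomial in number [12]. They can be listed in deterministic polynomial time [4, 13].

**Theorem 6.** *Let $x^*\ge0$ satisfy (1) and (3). For each of the classes (5), (6) and (7), one can find a most violated constraint, or decide that none is violated, in deterministic polynomial time.*

*Proof.* Merge the depots and ignore arc directions. By (1), the cut defined by $S\subseteq V$ has weight $2x^*(\delta^-(S))$. By (1) and (3), the minimum cut weight is 2. We can therefore list

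$$\mathcal S=\{\emptyset\ne S\subseteq V:\ x^*(\delta^-(S))<2\}$$

in polynomial time.

The constraints with $k=1$ are checked directly. Fix $v$ and let $k\ge2$. For gate positions $g_1<\dots<g_p$, put $S_h=N_{g_h-1}$ and $t_h=i_{g_h}$. Then

$$v\in S_1,\qquad t_h\in V\setminus S_h,\qquad S_h\cup\{t_h\}\subseteq S_{h+1}.$$

Conversely, every such chain of customer sets comes from a sequence with gates $t_1,\dots,t_p$. With $S_0=\emptyset$, grouping the arcs of $C$ by their heads gives

$$x^*(v,\Gamma)-x^*(C)=\sum_{h=1}^p\Big(x^*_{v,t_h}-x^*\big(V'\setminus(S_h\cup\{t_h\}),\ S_h\setminus S_{h-1}\big)\Big).\tag{12}$$

Every arc entering $S_h$ lies in $C$ or leaves $t_h$. For a violated constraint, (10) thus gives $x^*(\delta^-(S_h))\le x^*(C)+1<2$. So all $S_h$ belong to $\mathcal S$.

Form an acyclic graph on the pairs $(S,t)$ with $v\in S\in\mathcal S$ and $t\in V\setminus S$. Join $(S',t')$ to $(S,t)$ if $S'\cup\{t'\}\subseteq S$. Each term of (12) depends on at most two consecutive pairs. Dynamic programming therefore gives, for each $p<n$ and each pair $(S,t)$, the maximum of (12) over the chains of $p$ pairs ending in $(S,t)$.

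This maximum is the violation of (5). With $N=S\cup\{t\}$ and $i_k=t$, the remaining terms of (6) and (7) depend only on $(S,t)$, once $O$ is chosen by (11). For (7), we keep only the cases with $|S|+1<\ell^{\min}$ or $p\ge\ell^{\max}$. Taking the best value over all $v$, $p$ and $(S,t)$ completes the algorithm. □

## 5 Conclusion

The $D_k$ depot constraints belong to a larger family of depot-fixing constraints. For $k\ge2$ and a nontrivial split of the depots, all members but one pattern define facets of the polytope without capacities or tour size limits. The larger family can give much stronger bounds, is implied by a compact formulation, and can be separated in polynomial time over the subtour relaxation.

We have not carried out computational experiments, and the costs in Theorem 3 are constructed for the proof and are not metric. The algorithm of Theorem 5 needs only flows and path decompositions, whereas the running time in Theorem 6 is a polynomial of high degree. Faster separation of general gate constraints, and their facial status under binding capacities or tour size limits, remain open.
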